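\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf\Large Optimal Stratification for Individualized Decision Rules\\
with Conditional Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional demographic parity (CDP) asks an individualized decision rule to treat
all sensitive groups at the same rate within each stratum of a legitimate feature.
The strata are usually formed by coarsening factors such as income, and a rule that
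is fair given the factors is generally unfair given the strata. We ask how much
policy value must be given up when only $K$ strata are allowed and they are chosen
optimally. We make no smoothness assumption, and find that the rate depends on the
number $J$ of sensitive groups. For two groups, the worst-case loss is asymptotic to
$(\log 2)/(6K^2)$. For three groups the quadratic rate is unattainable: the loss lies
between constant multiples of $K^{-1.99}$ and $K^{-5/3}$. For every $J$ the loss is
polynomially smaller than the $1/K$ obtained by rounding, but the gain in the
exponent vanishes as $J$ grows. It lies between $c/(\sqrt J\log^2J)$ and $CJ^{-1/3}$.
\end{abstract}

\noindent{\it Keywords:} Individualized decision rules; Conditional demographic
parity; Subclassification; Calibration within groups; Convergence rate.

\section{Introduction}

Individualized decision rules (IDRs) assign treatments on the basis of personal
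characteristics. When they allocate credit or health care, they may be required to
satisfy conditional demographic parity (CDP): among individuals who share the value
of a legitimate feature $L$, the decision must be independent of a sensitive
attribute $S$ (Corbett-Davies et al., 2017; Wachter et al., 2021). For binary $S$ and
categorical $L$, Cui et al. (2026) obtained the optimal CDP-IDR in closed form, with
one Lagrange multiplier per stratum.

In that work $L$ is supplied by a policymaker, who builds it from legitimate factors
$W$ such as income or credit history. Its application uses three income bands. There
are good reasons to keep the number of strata small. The error bounds of Cui et al.
(2026) depend on the sample size of the smallest stratum, and independence given a
continuous variable cannot be tested without further assumptions (Shah and Peters,
2020). However, conditional independence does not survive coarsening. A rule that is
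perfectly fair given $W$ usually violates CDP given $L$, and correcting it costs
value. This raises a design question: \emph{how many strata are needed to retain the
value of the best rule that is fair given the factors themselves?}

Coarsening errors have been studied in two literatures. In causal inference, the
analysis of subclassification goes back to Cochran (1968) and Rosenbaum and Rubin
(1984). Ou and Nabi (2026) obtain errors of second order in the bin width for a
corrected mediation functional, under smoothness conditions. In the calibration
literature no smoothness is assumed, and rounding a score to $K$ values preserves
calibration within groups up to $O(1/K)$ (H\'ebert-Johnson et al., 2018). To our
knowledge, this is the best available assumption-free bound for our problem. The
closest recent work is Lu et al. (2026), who achieve a rounding error $O(K^{-2})$ for
calibrated multiaccuracy. Their constraints concern each score level and each group
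separately, whereas CDP concerns every group inside every stratum. We show that under
this stronger requirement the quadratic rate holds if and only if there are two
groups.

Our contributions are as follows.
\begin{itemize}
\item[(i)] {\it A Sharp Answer for Two Groups:} In the setting of Cui et al. (2026),
we determine the worst-case loss, including its leading constant, and give explicit
strata that attain it.
\item[(ii)] {\it Failure of the Quadratic Rate for Three Groups:} We construct one
population in which, for every $K$, all stratifications lose at least $cK^{-1.99}$.
Thus the extension to categorical attributes, which Cui et al. (2026) leave as future
work, changes the order of the number of strata required.
\item[(iii)] {\it The Exponent for Many Groups:} For any number of groups, a linear
program improves on rounding by a power of $K$. We bound this power from both sides
and show that it decays polynomially in the number of groups.
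\end{itemize}
For three or more groups we do not determine the exact exponent.

Section 2 formulates the problem, and Section 3 reduces it to a question about
low-rank matrices. Section 4 describes how to construct the strata. Section 5 states
the main theorems, and Section 6 discusses open questions. All proofs are in
Supplementary A--D.

\section{Preliminaries}

\subsection{Individualized Decision Rules}
Let $Z=(X,S,W)$, where $X$ is a covariate vector, $S\in\{1,\dots,J\}$ with $J\ge2$ is
the sensitive attribute, and $W$ is a vector of legitimate factors of any dimension.
Let $\delta_R(Z)$ be the conditional average treatment effect on an outcome $R$. We
describe an IDR by its treatment probability $d(Z)\in[0,1]$. Its value, relative to
treating nobody, is
\[
\V(d)=E\{\delta_R(Z)d(Z)\}.
\]
A \emph{population} is a law of $Z$ together with a function $\delta_R$, subject to
two conditions.
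\begin{itemize}
\item[(C1)] $|\delta_R|\le1$.
\item[(C2)] The law of $W$ has no atoms.
\end{itemize}
Condition (C1) fixes the scale of the effects. Condition (C2) allows the strata to be
deterministic functions of $W$, and can be dropped if they may be assigned at random.

\subsection{Fairness under Stratification}
\begin{definition}
(CDP-IDR). Let $L$ be a measurable function of $W$. An IDR $d$ satisfies CDP given
$L$ if $E(d\mid S,L)=E(d\mid L)$. We write $\V^*(L)$ for the supremum of $\V(d)$ over
such rules.
\end{definition}

\begin{example}
Let $W$ be uniform on $[0,1]$, let $J=2$ and $P(S=1\mid W)=W$, and let $X$ be uniform
on $[0,1]$ and independent of $(S,W)$. Suppose that $\delta_R=2I(X\le W)-1$. The
unconstrained optimal IDR $I(X\le W)$ ignores $S$ and satisfies CDP given $W$. Within
any stratum of positive probability, however, group 1 has the larger mean of $W$ and
is treated more often. Every finite stratification therefore forces a departure from
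a rule that was both optimal and fair.
\end{example}

\begin{definition}
(Stratification loss). A $K$-stratification is a measurable function $L$ of $W$ with
values in $\{1,\dots,K\}$. The worst-case loss of the best $K$-stratification is
\[
\Delta_J(K)=\sup_{\text{populations}}\ \inf_{L}\ \{\V^*(W)-\V^*(L)\}.
\]
\end{definition}

\section{Methodology}

\subsection{From Value Loss to Imbalance}
Let $u(W)$ be the probability vector with entries $u_s(W)=P(S=s\mid W)$. For a
function $r(W)\in[0,1]$, a $K$-stratification $L$ and rates $t\in[0,1]^K$, define the
\emph{imbalance}
\begin{equation}\label{Q}
Q(L,t)=\sum_{l=1}^K\big\|E\big[I(L=l)\{r(W)-t_l\}u(W)\big]\big\|_1 .
\end{equation}

\begin{proposition}\label{p1}
(a) Let $d$ satisfy CDP given $W$, and let $r=E(d\mid W)$. Among IDRs $d'$ with
$E(d'\mid S,L)=t_L$, the minimum of $E|d-d'|$ is $Q(L,t)$.

(b) For every $(W,u,r)$ satisfying (C2), there is a population in which
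$\V^*(W)-\V^*(L)=\min_tQ(L,t)$ for all $L$.

Consequently, $\Delta_J(K)=\sup_{(W,u,r)}\inf_{L,t}Q(L,t)$.
\end{proposition}

Coarse strata can also raise the value, by concealing disparities within a stratum.
By part (a), our upper bounds make no use of this. They produce a rule that satisfies
CDP given $L$ exactly and is close in $L^1$ to a rule satisfying CDP given $W$. Our
lower bounds hold even when concealment is allowed.

Rounding $r$ to the midpoints of $K$ equal intervals gives $\Delta_J(K)\le1/(2K)$.
Any improvement in the rate requires strata that depend on the treatment effects, as
the next result shows.

\begin{proposition}\label{p2}
If $L$ must be chosen from the law of $(S,W)$ alone, the smallest worst-case loss is
of exact order $K^{-1/(J-1)}$.
\end{proposition}

\subsection{Lagrange Multipliers and Ordered Matrices}
We dualize \eqref{Q} with one vector of multipliers for each stratum.

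\begin{lemma}\label{dual}
For fixed $t$,
\[
\min_LQ(L,t)=\max_{a_1,\dots,a_K\in[-1,1]^J}
E\Big[\min_l\ \{r(W)-t_l\}\ip{a_l}{u(W)}\Big].
\]
\end{lemma}

The integrand is positive only when $\ip{a_l}{u}$ is positive for all $t_l<r$ and
negative for all $t_l>r$. This sign pattern governs the problem.

\begin{definition}
(Ordered matrix). A square matrix $M$ is \emph{ordered} if $M_{jk}\ge0$ for $j\le k$
and $M_{jk}\le0$ for $j>k$. Let $\Gamma_J(K)$ be the largest trace of an ordered
matrix of size at most $K$ with entries $M_{jk}=\ip{a_j}{u_k}$, where
$a_j\in[-1,1]^J$ and the $u_k$ are probability vectors in $\mathbb R^J$.
\end{definition}

\begin{proposition}\label{p3}
For $K\ge2$, we have $\Delta_J(K)\le9K^{-2}\,\Gamma_J(K)$.
\end{proposition}

Geometrically, the hyperplane $a_k$ separates the points before $u_k$ from the
remaining points, and the trace adds up the margins. When $J=2$, the points advance
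along a segment and the total margin is bounded. When $J\ge3$, the hyperplanes can
rotate while the points oscillate, and margin can be gained at every scale.

\section{Stratification Procedure}
The following steps attain the bound of Proposition \ref{p3}.
\begin{itemize}
\item Step 1: Take an optimal or nearly optimal rule $d$ satisfying CDP given $W$,
and compute $r=E(d\mid W)$ and $u$.
\item Step 2: Let $n=\lfloor K/2\rfloor$. As rates $t_1<t_2<\cdots$, take the points
$0,1/n,\dots,1$ together with the quantiles of $r(W)$ of orders
$1/n,\dots,(n-1)/n$. There are at most $K$ of them.
\item Step 3: Minimize $\sum_l\|E\{\kappa_l(W)(r-t_l)u\}\|_1$ over functions
$\kappa_l\ge0$ with $\sum_l\kappa_l=1$. This is a linear program. Assign stratum $l$
with probability $\kappa_l(W)$, or use a deterministic assignment with the same
imbalance (Supplementary A).
\item Step 4: Let $r_{ls}=E(d\mid L=l,S=s)$. On $\{L=l,S=s\}$, set
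\begin{equation}\label{repair}
d'=\begin{cases}
d\,t_l/r_{ls},& r_{ls}>t_l,\\
d,& r_{ls}=t_l,\\
1-(1-d)(1-t_l)/(1-r_{ls}),& r_{ls}<t_l.
\end{cases}
\end{equation}
\end{itemize}
Replacing $d'$ by the optimal CDP-IDR for these strata can only increase the value.
If $(u,r)$ is replaced by estimates $(\widehat u,\widehat r)$ with the same ranges,
every imbalance changes by at most $E\|\widehat u-u\|_1+E|\widehat r-r|$. For $J=2$,
Supplementary B gives an explicit alternative to Steps 2 and 3 that attains the
optimal constant.

\section{Theoretical Results}
We begin with a binary sensitive attribute.

\begin{theorem}\label{t1}
For every $K\ge2$,
\[
\frac{\log2}{6K(K+2)}\le\Delta_2(K)\le\frac{(K+3)\log2}{6(K-1)^3}.
\]
If only populations with $\min_su_s(W)\ge c_0$ are considered, where $0\le c_0<1/2$,
both bounds hold with $\log(2-2c_0)$ in place of $\log2$.
\end{theorem}

Thus, as $\eta\to0$, about $0.34\,\eta^{-1/2}$ strata are necessary and sufficient to
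guarantee a loss of at most $\eta$, whatever the dimension of $W$. With ten strata
the loss is below $0.0021$, while the rounding bound is $0.05$. The next theorem
improves on rounding for any number of groups.

\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that, for all $J\ge2$ and $K\ge2$,
\[
\text{(a)}\quad\Delta_J(K)\le700\,K^{-1-2/J},\qquad
\text{(b)}\quad\Delta_J(K)\le90\sqrt J\,K^{-1-c/(\sqrt J\log^2J)}.
\]
\end{theorem}

Part (a) has the better exponent for small $J$, and part (b) for large $J$. Since the
treatment rate $r$ is a scalar, one might expect additional groups to affect only the
constant in Theorem \ref{t1}. This is false.

\begin{theorem}\label{t3}
For every $J\ge3$ there are a constant $c_J>0$ and a population, with $W$ uniform on
$[0,1]$, $u$ continuous and $\min_su_s\ge1/(2J)$, such that
\[
\V^*(W)-\V^*(L)\ge c_JK^{-1.99}
\]
for every $K$ and every $K$-stratification $L$.
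\end{theorem}

\begin{theorem}\label{t4}
There are an absolute constant $C$ and constants $c_J>0$ such that, for all $J\ge3$
and $K\ge1$,
\[
\Delta_J(K)\ge c_JK^{-1-CJ^{-1/3}}.
\]
This remains true over populations with $\min_su_s\ge1/(2J)$.
\end{theorem}

For three groups, the number of strata needed to guarantee a loss $\eta$ is therefore
between constant multiples of $\eta^{-0.502}$ and $\eta^{-0.6}$. As $J$ grows, the
exponent of $1/\eta$ tends to one without reaching it. In both lower bounds every
group is well represented at every value of $W$, so lack of overlap is not the cause.

The theorems also have a meaning outside policy learning. If $E(Y\mid S,W)=r(W)$,
then $Q(L,t)=E|E(Y-t_L\mid S,L)|$. Hence $\Delta_J(K)$ is the worst-case error of
calibration within groups for the best score that has $K$ levels and does not use $S$.

\section{Discussion}
We have treated the strata in CDP as a design choice. Well-chosen strata always
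improve on rounding, but the improvement is quadratic only for two groups. This is
relevant when several sensitive attributes are crossed to form many groups.

Three questions remain. The first is the exact exponent for three groups; the number
$1.99$ has not been optimized. The second is the gap between $J^{-1/2}$ and
$J^{-1/3}$. It parallels the gap between the bounds $\log^2N$ and $\log^3N$ of Alon
et al. (2013) for the approximate rank of the $N\times N$ greater-than matrix, and a
better upper bound there would improve Theorem \ref{t4} by the same proof. Finally,
our results are at the population level, and our strata need not be intervals of $W$.
The lower bounds apply to any restricted family of strata, but optimal rates for
interpretable strata learned from data are open.

\appendix
\section*{Supplementary A: Proofs for Section 3}
We use the following theorem of Dvoretzky et al. (1951). Suppose that $W$ has no
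atoms and $g$ is a bounded vector-valued function. For any $\kappa_l\ge0$ with
$\sum_{l\le K}\kappa_l=1$, there is a $K$-stratification with
$E\{I(L=l)g(W)\}=E\{\kappa_l(W)g(W)\}$ for all $l$. Moreover, the set of these arrays
is convex and compact. Taking $g=(u,ru)$ shows that randomized and deterministic
strata attain the same imbalances.

\begin{proof}[Proof of Proposition \ref{p1}]
(a) Let $p_{ls}=P(L=l,S=s)=E\{I(L=l)u_s\}$. Since $E(d\mid S,W)=r$, we have
$p_{ls}r_{ls}=E\{I(L=l)u_sr\}$, and so $Q(L,t)=\sum_{l,s}p_{ls}|r_{ls}-t_l|$. By
Jensen's inequality this is at most $E|d-d'|$. The rule \eqref{repair} has the
required means and moves $d$ in only one direction on each cell, so it attains
equality.

(b) Let $X$ be uniform on $[0,1]$ and independent of $(S,W)$. Set $d=I\{X\le r(W)\}$
and $\delta_R=2d-1$. Then $d$ satisfies CDP given $W$, and $\V(d)-\V(d')=E|d-d'|$ for
every $d'$. Now apply (a).

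For the last assertion, (b) gives one inequality. The other follows from (a), because
$\V(d)-\V(d')\le E|d-d'|$ in every population by (C1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Write $\bar u_l=E(u\mid L=l)$. With $t_l=E(r\mid L=l)$ we have
$Q(L,t)\le E\|u-\bar u_L\|_1$ for every $r$, and a grid on the simplex makes this
$O(K^{-1/(J-1)})$.

Conversely, let $W=u$ be uniform on the simplex and let $L$ be given. In stratum $l$,
take $s$ maximizing $E(|u_s-\bar u_{ls}|\mid L=l)$ and set $r=I(u_s>\bar u_{ls})$.
Since $u_s-\bar u_{ls}=\ip{a}{u}$ for some $a\in[-1,1]^J$, the $l$th term of
\eqref{Q} is at least
\[
E\{I(L=l)(r-t_l)(u_s-\bar u_{ls})\}=\tfrac12E\{I(L=l)|u_s-\bar u_{ls}|\}.
\]
Hence $Q(L,t)\ge E\|u-\bar u_L\|_1/(2J)$. For small $c_J>0$, any $K$ balls of radius
$c_JK^{-1/(J-1)}$ cover at most half of the simplex. Proposition \ref{p1}(b)
completes the proof.
\end{proof}

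\begin{proof}[Proof of Lemma \ref{dual}]
Write each norm in \eqref{Q} as a maximum over $a_l\in[-1,1]^J$. The objective is
bilinear on a product of compact convex sets, so the minimax theorem applies. For
fixed multipliers, the best $L$ minimizes $(r-t_l)\ip{a_l}{u}$ pointwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Use the rates of Step 2. Each open gap $(t_k,t_{k+1})$ has length at most $1/n$ and
contains $r(W)$ with probability at most $1/n$. Fix the multipliers and let $F(w)$ be
the integrand in Lemma \ref{dual}. Then $F\le0$ wherever $r$ equals one of the rates.

Let $f_k=E\{F\,I(t_k<r<t_{k+1})\}$, and keep only the indices with $f_k>0$. For each
of them choose $w_k$ with $r(w_k)\in(t_k,t_{k+1})$ and $F(w_k)\ge nf_k$. Put
$M_{jk}=\ip{a_j}{u(w_k)}$. For all $j$ we have $\{r(w_k)-t_j\}M_{jk}\ge nf_k>0$. So
$M$ is ordered and $M_{kk}\ge n^2f_k$. Therefore $EF\le n^{-2}\Gamma_J(K)$, and
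$n\ge K/3$.
\end{proof}

\section*{Supplementary B: Proof of Theorem \ref{t1}}
Let $v=u_1\in[c_0,1-c_0]$, where $c_0=0$ is the unrestricted case, and let
$m(v)=\max(v,1-v)$. Consider a stratum of probability $p_l$ in which $v$ has mean
$\bar v_l$. If $0<\bar v_l<1$, the two group rates differ by
$\Cov(v,r\mid L=l)/\{\bar v_l(1-\bar v_l)\}$, and the best $t_l$ is the rate of the
larger group. Other strata contribute zero. Hence
\begin{equation}\label{two}
\min_tQ(L,t)=\sum_lp_l\,\frac{|\Cov(v,r\mid L=l)|}{m(\bar v_l)}.
\end{equation}
Set $\Lambda=2\log(2-2c_0)$ and $\phi(v)=\Lambda^{-1}\int_{c_0}^vdx/m(x)$, so that
$\phi$ maps $[c_0,1-c_0]$ onto $[0,1]$. If $x=\phi(v)-\phi(\bar v)$, then
$v-\bar v=\Lambda m(\tilde v)x$ for an intermediate point $\tilde v$. In particular
$|v-\bar v|\le2|x|$. Since $m$ is 1-Lipschitz and at least $1/2$,
\begin{equation}\label{ratio}
\frac{v-\bar v}{m(\bar v)}=\Lambda\vartheta x,
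\qquad\text{where }\frac1{1+4|x|}\le\vartheta\le1+4|x|.
\end{equation}

\emph{Upper bound.} If $\Cov(v,r)=0$, one stratum suffices. Otherwise, replacing $r$
by $1-r$ if necessary, assume $\Cov(v,r)>0$.

We first bound the covariances from above by rounding $T=\phi(v)+r\in[0,2]$. The
device of rounding such a sum is used by Lu et al. (2026) to control signed sums of
covariances. Let $h=2/(K-1)$. For $\xi\in[0,h)$, the $K$ intervals
$[(l-1)h-\xi,\,lh-\xi)$ cover $[0,2]$ and define $K$ cells. Let $y$ be $T$ minus the
midpoint of its interval. For uniform $\xi$, the variable $y$ is uniform on
$[-h/2,h/2]$. We can therefore fix $\xi$ with $Ey^2\le h^2/12$.

Discard cells of probability zero. Let cell $l$ have probability $p_l$, conditional
law $P_l$ and covariance $\Cov_l$. On this cell, $r$ equals $y-x$ plus a constant,
where $x=\phi(v)-\phi(\bar v_l)$. The product $x(y-x)$ is at most $y^2/4$, and it is
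positive only if $|x|\le|y|\le h/2$. By \eqref{ratio},
\[
\frac{\Cov_l(v,r)}{m(\bar v_l)}=\Lambda E_l\{\vartheta x(y-x)\}
\le\frac{\Lambda(1+2h)}4E_ly^2 .
\]
So the cells with nonnegative covariance contribute to \eqref{two} at most
\begin{equation}\label{pos}
\frac{\Lambda(1+2h)h^2}{48}=\frac{\Lambda(K+3)}{12(K-1)^3}.
\end{equation}

We now remove the negative covariances at no cost. If $\Cov_l(v,r)<0$, choose by
continuity $\lambda_l\in(0,1)$ so that the covariance under
$\lambda_lP_l+(1-\lambda_l)P$ is zero. For the other cells put $\lambda_l=1$. Let
$N=\sum_lp_l/\lambda_l\ge1$ and
\[
\kappa_l(w)=N^{-1}\{I(w\in\text{cell }l)+p_l(1/\lambda_l-1)\}.
\]
These functions sum to one. The new stratum $l$ has probability $p_l/(\lambda_lN)$
and law $\lambda_lP_l+(1-\lambda_l)P$. Strata with $\lambda_l<1$ contribute zero. The
others keep their laws and do not gain probability. The imbalance is therefore at
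most \eqref{pos}.

\emph{Lower bound.} Let $W$ be uniform on $[0,1]$, $r=W$ and $v=\phi^{-1}(W)$. For
any $L$, put $x=W-\phi(\bar v_L)$. By \eqref{two} and \eqref{ratio},
\[
\min_tQ(L,t)=\Lambda E(\vartheta x^2)\ge\Lambda E\{x^2/(1+4|x|)\}.
\]
Since $P(|x|\le\varepsilon)\le2K\varepsilon$, the variable $|x|$ stochastically
dominates the uniform law on $[0,1/(2K)]$. The function $x^2/(1+4x)$ increases on
$[0,\infty)$, so the right side is at least $\Lambda/\{12K^2(1+2/K)\}$. \qed

\section*{Supplementary C: Proof of Theorem \ref{t2}}
Let $M_{jk}=\ip{a_j}{u_k}$ be as in Definition 3. By Proposition \ref{p3}, it
suffices to bound its trace.

\subsection*{C.1\quad Part (a)}
We use a packing of caps, in the spirit of Dudley (1974). Work in the affine hull of
the simplex, which has dimension $m=J-1$. Put $\rho=J^{-1/2}$ and
$\gamma_k=M_{kk}\le1$, and discard the indices with $\gamma_k=0$.

For $i<k$ we have $\ip{a_k}{u_k-u_i}\ge\gamma_k$, while $\|a_k\|_2\le1/\rho$. Hence
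there is a unit vector $v_k$, parallel to the simplex, with
$\ip{v_k}{u_k-u_i}\ge\gamma_k\rho$ for all $i<k$. The cap
\[
\{x\in B(u_k,\rho):\ip{v_k}{x-u_k}>(1-\gamma_k)\rho\}
\]
does not meet $B(u_i,\rho)$ for $i<k$, so the caps are disjoint. The $k$th cap
contains a cone of height $\gamma_k\rho$ and base radius $\gamma_k^{1/2}\rho$. The
unit ball in dimension $m$ has at most twice the volume of that in dimension $m-1$.
So the cap has at least $\gamma_k^{J/2}/(2m)$ times the volume of a ball of radius
$\rho$.

The empirical distribution of $J$ draws from a probability vector has mean squared
Euclidean error at most $1/J$. Every probability vector is therefore within $\rho$ of
one of the $\binom{2J-1}{J}\le4^m$ possible empirical distributions. Thus $4^m$ balls
of radius $2\rho$ contain all the caps, and $\sum_k\gamma_k^{J/2}\le2m8^m$. By
H\"older's inequality,
\[
\Gamma_J(K)\le(2m8^m)^{2/J}K^{1-2/J}=64(m/4)^{2/J}K^{1-2/J}\le77K^{1-2/J}.\qquad\qed
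\]

\subsection*{C.2\quad Part (b)}
Let $p=\max(2,\log J)$, so that $J^{1/p}\le e$, and let
$\lambda=\lceil10^4p\sqrt J\rceil$. Call a matrix \emph{$\beta$-bounded} if its
entries can be written as $\ip{x_j}{Ty_k}$ in some finite-dimensional Euclidean
space, with $\|x_j\|\le1$, $\|y_k\|\le1$ and Schatten norm $\|T\|_p\le\beta$. Its
entries are then at most $\beta$ in absolute value.

The next lemma combines Hilbert's inequality with two ideas from work on the log-rank
problem. They are Gaussian rounding (Rothvoss, 2014, following Lovett, 2016) and
splitting at a zero block (Nisan and Wigderson, 1995).

\begin{lemma}\label{shrink}
Let $M$ be ordered and $\beta$-bounded, with rank at most $J$ and size
$N\ge e^{3\lambda}$. Then $M$ has a principal submatrix of size at least
$e^{-3\lambda}N$ that is $(2/3)^{1/p}\beta$-bounded.
\end{lemma}

\begin{proof}
Scale so that $\beta=1$. Absorbing $T$ into the vectors and adding two orthogonal
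coordinates, we may also write $M_{jk}=\ip{x_j}{y_k}$ with unit vectors.

\emph{Step 1: a block with small mean.} Let $q=\lceil e^{\lambda+1}\rceil$ and take
$q$ consecutive blocks of $\lfloor N/q\rfloor$ indices. Let $\bar x_i,\bar y_i$ be
the block averages. Hilbert's inequality states that the matrix with entries
$1/(i'-i)$ and zero diagonal has operator norm at most $\pi$. Applied coordinatewise,
it gives
\[
\sum_{i\ne i'}\frac{\ip{\bar x_i}{\bar y_{i'}}}{i'-i}\le\pi q .
\]
Every term is nonnegative because $M$ is ordered. Also
$\sum_{i<i'}(i'-i)^{-1}\ge q(\log q-1)\ge q\lambda$. So there is a block
$\mathcal A_0$ preceding a block $\mathcal B_0$ such that the entries on
$\mathcal A_0\times\mathcal B_0$, which lie in $[0,1]$, have mean at most
$\pi/\lambda$.

\emph{Step 2: a rectangle with small mean square.} Draw independent standard Gaussian
vectors $g_1,\dots,g_\lambda$. Let $\mathcal A_1$ consist of the $j\in\mathcal A_0$
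with $\ip{g_i}{x_j}>0$ for all $i$. Let $\mathcal B_1$ consist of the
$k\in\mathcal B_0$ with $\ip{g_i}{y_k}<0$ for all $i$. A pair $(j,k)$ is retained
with probability $4^{-\lambda}\{1-(2/\pi)\arcsin M_{jk}\}^\lambda$. This lies between
$4^{-\lambda}(1-M_{jk})^\lambda$ and $4^{-\lambda}e^{-2\lambda M_{jk}/\pi}$. Define
\[
D=\frac{|\mathcal A_1||\mathcal B_1|}{|\mathcal A_0||\mathcal B_0|},\qquad
H=\frac1{|\mathcal A_0||\mathcal B_0|}\sum_{\mathcal A_1\times\mathcal B_1}M_{jk}^2 .
\]
With $c_1=4^{-\pi}$, Jensen's inequality gives
$ED\ge4^{-\lambda}(1-\pi/\lambda)^\lambda\ge c_14^{-\lambda}$. Since
$x^2e^{-2\lambda x/\pi}\le2/\lambda^2$ for $x\ge0$, we have
$EH\le2\lambda^{-2}4^{-\lambda}$. Some outcome therefore satisfies
$D-c_1\lambda^2H/4\ge c_14^{-\lambda}/2$. For this outcome, $D\ge c_14^{-\lambda}/2$,
and the root mean square of $M$ on $\mathcal A_1\times\mathcal B_1$ is
$\sigma=(H/D)^{1/2}\le18/\lambda$.

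\emph{Step 3: trimming.} The rectangle has rank at most $J$, so its nuclear norm is
at most $\sqrt J$ times its Frobenius norm. By the singular value decomposition, its
entries are $\ip{x_j'}{y_k'}$ for vectors in $\mathbb R^J$ such that $\|x'_j\|^2$ and
$\|y'_k\|^2$ both average at most $\sqrt J\sigma$. Keep the indices with squared norm
at most $2\sqrt J\sigma$. This leaves disjoint sets $\mathcal A$ and $\mathcal B$,
each of size at least
\[
\frac12\cdot\frac{c_14^{-\lambda}}2\cdot\frac N{2q}\ge e^{-3\lambda}N .
\]
Let $M^0$ agree with $M$ on $\mathcal A\times\mathcal B$ and vanish elsewhere. It is
$\beta_0$-bounded with $\beta_0=2e\sqrt J\sigma\le1/(100p)$.

\emph{Step 4: splitting.} Let $\theta=1/(10p)$. Take the direct sum of the
factorizations of $M$ and $-M^0$, multiplying their vectors by $\sqrt{1-\theta}$ and
$\sqrt\theta$ and dividing their operators by $1-\theta$ and $\theta$, respectively.
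This gives $(M-M^0)_{jk}=\ip{\tilde x_j}{T\tilde y_k}$, with vectors of norm at most
one and
\[
\|T\|_p^p\le(1-\theta)^{-p}+(\beta_0/\theta)^p\le10/9+10^{-p}\le4/3 .
\]
Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of
$\{\tilde x_j:j\in\mathcal A\}$ and $\{\tilde y_k:k\in\mathcal B\}$. Then
$\Pi T\Pi'=0$. It follows that $\Pi T$ and $T\Pi'$ have orthogonal column spaces and
orthogonal row spaces, and that
\[
\Pi T+T\Pi'=\tfrac12\{T-(2\Pi-I)T(2\Pi'-I)\}.
\]
The Schatten norm is invariant under reflections, so
$\|\Pi T\|_p^p+\|T\Pi'\|_p^p\le\|T\|_p^p\le4/3$. One of the two terms is at most
$2/3$. Since $M^0$ vanishes on $\mathcal A\times\mathcal A$ and on
$\mathcal B\times\mathcal B$, the corresponding principal submatrices of $M$ factor
through $\Pi T$ and $T\Pi'$, respectively.
\end{proof}

A matrix as in Definition 3 is $e\sqrt J$-bounded, with $T=\sqrt J\,I_J$. If it has
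size $N$, we can apply Lemma \ref{shrink} $\lfloor\log N/(3\lambda)\rfloor$ times and
keep a nonempty principal submatrix. Hence its smallest diagonal entry is at most
$5\sqrt J\,N^{-\alpha}$, where
\[
\alpha=\frac{\log(3/2)}{3\lambda p}\ge\frac c{\sqrt J\log^2J}.
\]
Apply this to the principal submatrix on the $i$ largest diagonal entries. The $i$th
largest entry is then at most $5\sqrt J\,i^{-\alpha}$. Since $\alpha\le1/2$, summing
over $i$ gives $\Gamma_J(K)\le10\sqrt J\,K^{1-\alpha}$. \qed

\section*{Supplementary D: Proofs of Theorems \ref{t3} and \ref{t4}}
Both proofs exhibit multipliers through the following lemma, and then use
Proposition \ref{p1}(b).

\begin{lemma}\label{low}
Let $M(t,w)=b_0(t)+\ip{b(t)}{g(w)}$, where $b$ and $g$ take values in
$\mathbb R^{J-1}$ and all coordinates of $b_0,b,g$ are bounded by $C_0$. There is an
affine function $u$ of $g$, with $\min_su_s\ge1/(2J)$, such that for all $r$, $L$ and
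rates $t_l$,
\[
Q(L,t)\ge c\,E\Big[\min_l\{r(W)-t_l\}M(t_l,W)\Big].
\]
Here $c>0$ depends only on $J$ and $C_0$.
\end{lemma}

\begin{proof}
Put $u_s=1/J+g_s/(2J^2C_0)$ for $s<J$, and $u_J=1-\sum_{s<J}u_s$. Both $g$ and the
constant $1$ are linear functions of $u$. So $cM(t,w)=\ip{a(t)}{u(w)}$ with
$a(t)\in[-1,1]^J$, for some $c=c(J,C_0)>0$. Take $a_l=a(t_l)$ in Lemma \ref{dual}.
\end{proof}

\subsection*{D.1\quad Proof of Theorem \ref{t3}}
We use a lacunary curve whose signed area diverges, as in the classical example of
Young (1936). The idea of converting this area into a faster than linear ordering
comes from the theory of vertical curves in the Heisenberg group (Kozhevnikov, 2011;
Antonelli and Young, 2024). We verify the required inequality directly.

For $i,j\ge0$, let $\omega_j=4^j$, $A_j=\omega_j^{-0.495}$ and
\[
z_{ij}(w)=\frac{\omega_j}2\left[\frac{\sin\{(\omega_i+\omega_j)w\}}{\omega_i+\omega_j}
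-\frac{\sin\{(\omega_i-\omega_j)w\}}{\omega_i-\omega_j}\right],
\]
where the second term is omitted if $i=j$. Then $|z_{ij}|\le16/15$ and
\[
z_{ij}'(w)=-\omega_j\sin(\omega_iw)\sin(\omega_jw)+I(i=j)\omega_j/2 .
\]
With $v_0=\frac12\sum_{j<0}4^{0.01j}$, define bounded continuous functions on $[0,1]$
by
\[
x(w)=\sum_jA_j\sin\omega_jw,\quad y(w)=\sum_jA_j\cos\omega_jw,\quad
z(w)=v_0w+\sum_{i,j}A_iA_jz_{ij}(w).
\]
Let $M(t,w)=z(w)-z(t)-x(t)\{y(w)-y(t)\}$. We claim that
\begin{equation}\label{key}
(w-t)M(t,w)\ge7|w-t|^{1.99}\qquad(t,w\in[0,1]).
\end{equation}

We have $M(t,w)=v_0(w-t)+\sum_{i,j}A_iA_jm_{ij}$, where
\begin{align*}
m_{ij}&=z_{ij}(w)-z_{ij}(t)-\sin(\omega_it)(\cos\omega_jw-\cos\omega_jt)
=I(i=j)\frac{\omega_j(w-t)}2+e_{ij},\\
e_{ij}&=\int_t^w(\sin\omega_i\xi-\sin\omega_it)\,d\cos\omega_j\xi
=\int_t^w(\cos\omega_jw-\cos\omega_j\xi)\,d\sin\omega_i\xi .
\end{align*}
Let $\tau=|w-t|>0$, let $n\ge0$ be the largest integer with $\omega_n\tau\le1$, and
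let $\mu_j=\min(1,\omega_j\tau)$. If $j\le n$, the first integral gives
$|e_{ij}|\le2\mu_i\mu_j$. If $i\le n$, the second integral gives the same bound. If
$i,j>n$, then $|m_{ij}|\le32/15+2\le4.2$. Therefore
\begin{equation}\label{split}
\sgn(w-t)M(t,w)\ge\frac\tau2\sum_{j=-\infty}^n4^{0.01j}
-2(\Sigma_1+\Sigma_2)^2-2.2\,\Sigma_2^2,
\end{equation}
where $\Sigma_1=\tau\sum_{0\le j\le n}A_j\omega_j$ and $\Sigma_2=\sum_{j>n}A_j$.

The first term in \eqref{split} equals $\tau\omega_{n+1}^{0.01}/\{2(4^{0.01}-1)\}$,
which is at least $35\tau^{0.99}$. With $\zeta=(\omega_n\tau)^{1/2}\in(1/2,1]$,
summing the geometric series gives
\[
\Sigma_1\le2\zeta\,\tau^{0.495},\qquad\Sigma_2\le1.02\,\zeta^{-1}\tau^{0.495}.
\]
Thus $\Sigma_1+\Sigma_2\le3.04\,\tau^{0.495}$ and $\Sigma_2\le2.04\,\tau^{0.495}$.
The subtracted terms in \eqref{split} total at most $28\tau^{0.99}$, which proves
\eqref{key}.

Now let $W$ be uniform on $[0,1]$ and $r=W$. Apply Lemma \ref{low} with
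$g=(z,y,0,\dots,0)$. For any $K$ rates, $\min_l|W-t_l|\ge1/(4K)$ with probability at
least $1/2$. By \eqref{key}, $Q(L,t)\ge c_JK^{-1.99}$. \qed

\subsection*{D.2\quad Proof of Theorem \ref{t4}}
We start from the known approximation of the greater-than matrix (Alon et al., 2013)
and recall its proof. For $x,y\in\{1,\dots,2^n\}$,
\[
\sgn(y-x)=\sum_{\mathcal I}\{I(x\in\mathcal I_-)I(y\in\mathcal I_+)
-I(x\in\mathcal I_+)I(y\in\mathcal I_-)\},
\]
where the sum is over dyadic intervals with left half $\mathcal I_-$ and right half
$\mathcal I_+$. This is an inner product of vectors of squared norm $n$. By the lemma
of Johnson and Lindenstrauss (1984), the inner products among $N$ unit vectors can be
reproduced within $\varepsilon$ in dimension $O(\varepsilon^{-2}\log N)$. Taking
$\varepsilon=1/(4n)$ gives vectors $\alpha_x,\beta_y$ in dimension at most $C_1n^3$
such that $G(x,y)=\ip{\alpha_x}{\beta_y}$ satisfies
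\[
|G(x,y)-\sgn(y-x)|\le1/4 .
\]
Let $n$ be the largest integer with $C_1n^3\le J-2$. We may assume $n\ge1$, since
bounded values of $J$ are covered by Theorem \ref{t3} after enlarging $C$.

We now iterate this matrix without increasing the dimension. Let $\rho=1/32$. For
words $\mathbf x,\mathbf y\in\{1,\dots,2^n\}^m$, define
\[
H(\mathbf x,\mathbf y)=
\Big\langle\sum_i\rho^i\alpha_{x_i},\sum_j\rho^j\beta_{y_j}\Big\rangle
-\sum_{i\ge j}\rho^{i+j}G(x_i,x_j)-\sum_{i<j}\rho^{i+j}G(y_i,y_j).
\]
The last two sums each depend on only one word. So $H$ has the form required in
Lemma \ref{low}, with a bound $C_0$ that does not depend on $m$. Also
$H(\mathbf x,\mathbf x)=0$.

Suppose that $\mathbf x$ and $\mathbf y$ first differ in position $k$. The $(i,j)$
term of $H$ is $\rho^{i+j}\{G(x_i,y_j)-G(x_i,x_j)\}$ if $i\ge j$, and
$\rho^{i+j}\{G(x_i,y_j)-G(y_i,y_j)\}$ if $i<j$. In both cases it vanishes when
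$\min(i,j)<k$. The $(k,k)$ term has the sign of $y_k-x_k$ and absolute value at least
$\rho^{2k}/2$. The absolute values of the remaining terms total at most
\[
\tfrac52\rho^{2k}\{(1-\rho)^{-2}-1\}\le\rho^{2k}/4 .
\]
Hence $H(\mathbf x,\mathbf y)$ is positive when $\mathbf y$ follows $\mathbf x$
lexicographically and negative when it precedes $\mathbf x$. In both cases
$|H(\mathbf x,\mathbf y)|\ge\gamma:=\rho^{2m}/4$.

Take $m=\lceil n^{-1}\log_2(2K)\rceil$, so that there are at least $2K$ words and
$\gamma\ge2^{-12}(2K)^{-10/n}$. Divide $[0,1]$ into $2K$ equal intervals and label
them with increasing words. Let $W$ be uniform, let $r(w)$ be the midpoint of the
interval containing $w$, and let $M(t,w)$ be $H$ evaluated at the labels of $t$ and
$w$. Then $\{r(w)-t\}M(t,w)$ is zero if $t$ and $w$ share an interval, and is at
least $\gamma/(4K)$ otherwise. At least half of the intervals contain none of the
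rates $t_l$. By Lemma \ref{low},
\[
Q(L,t)\ge\frac{c\gamma}{8K}\ge c_JK^{-1-10/n}.
\]
Since $10/n\le CJ^{-1/3}$, the theorem follows. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a
matrix and its algorithmic applications. \emph{Proceedings of STOC}.

Antonelli, G. and Young, R. (2024). Vertical curves and vertical fibers in the
Heisenberg group. arXiv preprint.

Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in
removing bias in observational studies. \emph{Biometrics} 24, 295--313.

Corbett-Davies, S., Pierson, E., Feller, A., Goel, S. and Huq, A. (2017). Algorithmic
decision making and the cost of fairness. \emph{Proceedings of KDD}.

Cui, W., Su, W., Zeng, D. and Zhao, X. (2026). Learning optimal individualized
decision rules with conditional demographic parity. arXiv preprint, March 2026.

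Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable
boundaries. \emph{Journal of Approximation Theory} 10, 227--236.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of
vector measures. \emph{Pacific Journal of Mathematics} 1, 59--74.

H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018).
Multicalibration: Calibration for the (computationally-identifiable) masses.
\emph{Proceedings of ICML}.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a
Hilbert space. \emph{Contemporary Mathematics} 26, 189--206.

Kozhevnikov, A. (2011). Roughness of level sets of differentiable maps on Heisenberg
group. arXiv:1110.3634.

Lovett, S. (2016). Communication is bounded by root of rank. \emph{Journal of the
ACM} 63(1).

Lu, J., Noarov, G. and Roth, A. (2026). Calibrated multiaccuracy: Deterministic and
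randomized sample complexity. arXiv:2611.03305.

Nisan, N. and Wigderson, A. (1995). On rank vs.\ communication complexity.
\emph{Combinatorica} 15, 557--565.

Ou, X. and Nabi, R. (2026). Coarsening bias from variable discretization in causal
functionals. arXiv:2602.22083.

Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies
using subclassification on the propensity score. \emph{Journal of the American
Statistical Association} 79, 516--524.

Rothvoss, T. (2014). A direct proof for Lovett's bound on the communication
complexity of low rank matrices. arXiv preprint.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing
and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

Wachter, S., Mittelstadt, B. and Russell, C. (2021). Why fairness cannot be
automated: Bridging the gap between EU non-discrimination law and AI. \emph{Computer
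Law \& Security Review} 41, 105567.

Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes
integration. \emph{Acta Mathematica} 67, 251--282.
\par}

\end{document}
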